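\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\og}{\overline{\overline{g}}_{\alpha}}
\newcommand{\oq}{\overline{\overline{q}}_{\alpha}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Cost reduction and Weyl asymptotics for simultaneous distributed-boundary parabolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the unconstrained quadratic tracking problem for the heat equation in $\Omega\times(0,T)$, where $\Omega\subset\R^n$ is a bounded Lipschitz domain. The controls are a source on all of $\Omega$, with weight $M_1$, and the flux on a boundary portion $\Gamma_2$, with weight $M_2$. The rest of the boundary carries a Robin condition with coefficient $\alpha$. We ask what the boundary control adds to the distributed one. If $\Omega$ is $C^1$, the largest factor by which it lowers the optimal cost, compared with zero flux, is $1+(2^{-1/2}+o(1))M_1^{3/4}/M_2$ as $M_1\to0$. In Lipschitz domains we count asymptotically the independent targets for which a given factor is exceeded. We also prove a two-parameter Weyl law, for small weights, for the number of expanding directions of the fixed point operator of the optimality system. For fixed weights, the eigenvalue asymptotics of this operator is governed by the source if $n=1$ and by the flux if $n\geq3$. For $n=2$ both contribute, and the Weyl law reads $T|\Omega|/(16\pi M_1)+T|\Gamma_2|/(6\pi M_2)$. For finite $\alpha$ the results hold for every measurable $\Gamma_2$ of positive measure. If $\Gamma_2$ is relatively open, they are uniform up to the Dirichlet case $\alpha=\infty$; for general $\Gamma_2$ this can fail.
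\end{abstract}

\textbf{2020 Mathematics Subject Classification:} Primary: 49N10; Secondary: 35K05, 35P20, 49K20.

\textbf{Keywords:} Simultaneous optimal control, Heat equation, Mixed boundary conditions, Fixed point operator, Weyl law, Sharp trace inequality.

\section{Introduction}

Let $\Omega\subset\R^n$, $n\geq1$, be a bounded Lipschitz domain. Its boundary $\Gamma$ is split into two disjoint measurable sets $\Gamma_1$ and $\Gamma_2$ of positive surface measure. We write $|\cdot|$ both for volume and for surface measure; for $n=1$, the sets $\Gamma$ and $\R^{0}=\{0\}$ carry the counting measure. Given $T>0$ and $\alpha\in(0,\infty]$, the system $S_\alpha$ is
\begin{equation}\label{S}
\frac{\partial u}{\partial t}-\Delta u=g\ \text{ in }\Omega,\quad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_1}=\alpha(u-b),\quad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q,\quad u(0)=v_b .
\end{equation}
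Here $v_b\in H^1(\Omega)$, $b=v_b|_{\Gamma_1}$, and for $\alpha=\infty$ the condition on $\Gamma_1$ means $u=b$. We use the spaces
\[
H=L^2(\Omega),\quad Q=L^2(\Gamma_2),\quad \cH=L^2(0,T;H),\quad \cQ=L^2(0,T;Q),
\]
\[
V=H^1(\Omega),\quad V_0=\{v\in V:\ v=0\text{ a.e. on }\Gamma_1\},
\]
and we put $V_\alpha=V$ for $0<\alpha<\infty$, $V_\infty=V_0$, and
\[
a_\alpha(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx+\alpha\int_{\Gamma_1}uv\,d\gamma .
\]
All integrals multiplied by $\alpha$ are omitted when $\alpha=\infty$. For $(g,q)\in\cH\times\cQ$, the state $u=u_{\alpha gq}$ is the unique function with $u-v_b\in L^2(0,T;V_\alpha)$, $\dot u\in L^2(0,T;V_\alpha')$, $u(0)=v_b$ and
\[
\langle\dot u(t),v\rangle+a_\alpha(u(t),v)=(g(t),v)_H-(q(t),v)_Q+\alpha\int_{\Gamma_1}bv\,d\gamma,\quad\forall v\in V_\alpha ,
\]
see \cite{Li}. For a target $z_d\in\cH$ and weights $M_1,M_2>0$, let
\[
J_\alpha(g,q)=\frac12\|u_{\alpha gq}-z_d\|^2_{\cH}+\frac{M_1}2\|g\|_{\cH}^2+\frac{M_2}2\|q\|^2_{\cQ}.
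\]
The simultaneous problem $P_\alpha$ and the distributed problem $P^0_\alpha$ are, respectively,
\begin{equation}\label{P}
j_\alpha(z)=J_\alpha(\og,\oq)=\min_{g\in\cH,\,q\in\cQ}J_\alpha(g,q),\qquad
j^0_\alpha(z)=J_\alpha(\overline g_\alpha,0)=\min_{g\in\cH}J_\alpha(g,0).
\end{equation}
We regard the optimal costs as functions of $z=z_d-u_{\alpha00}$. If $p_{\alpha gq}$ is the adjoint state, then $(\og,\oq)$ is the fixed point of the affine operator
\[
W_\alpha(g,q)=\Big(-\frac1{M_1}p_{\alpha gq},\ \frac1{M_2}p_{\alpha gq}\big|_{\Gamma_2}\Big).
\]

Our question is \emph{what the boundary control adds when the distributed control is already available}. We measure this by three quantities:
\begin{itemize}
\item the largest value of the ratio $j^0_\alpha(z)/j_\alpha(z)$;
\item for $\theta>0$, the largest dimension $D_\alpha(\theta)$ of a subspace of $\cH$ on which $j_\alpha^0(z)>(1+\theta)j_\alpha(z)$ for all $z\neq0$;
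\item the number $N_\alpha(M_1,M_2)$ of expanding directions of $W_\alpha$, that is, of eigenvalues of its linear part with modulus greater than $1$, counted with multiplicity.
\end{itemize}

In \cite{MT}, Menaldi and Tarzia studied the distributed problem and its limit as $\alpha\to\infty$. Simultaneous problems were treated in \cite{GT} for the elliptic equation. In \cite{TBG}, Tarzia, Bollo and Gariboldi proved that the solutions of $P_\alpha$ converge to that of $P_\infty$. They also noted that $j_\alpha\leq j_\alpha^0$, compared $\og$ with the distributed optimal control for the flux frozen at $\oq$, and showed that $W_\alpha$ is a contraction for large weights. In \cite{BGT}, the distance between the boundary and the simultaneous optimal fluxes was bounded by the distance between the states. These comparisons give no reverse inequality between the costs, and they do not describe $W_\alpha$ for small weights. Up to sign, the linear part of $W_\alpha$ is the compact part of the reduced Hessian, whose eigenvalue decay governs the superlinear convergence of Krylov methods \cite{HS}.

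The stationary problem behind our results is a variant of the fourth order Steklov problem of \cite{KS}. Weyl laws for that problem in regular domains are given in \cite{Liu}; see \cite{Loc} for recent work on higher order Steklov problems. For the second order Steklov problem in Lipschitz domains, the Weyl law was proved in \cite{KLP} for $n=2$ and in \cite{Ro} for all $n$. These laws concern one fixed operator. Here we need a family of operators indexed by the time frequency, which grows with the spectral parameter, under mixed conditions on arbitrary measurable sets. We give a direct proof which uses three classical ideas: piecewise constant approximation \cite{BS}, the method of moments \cite{GS}, and comparison of a Lipschitz domain with its tangent half-spaces \cite{Br}. To our knowledge, the asymptotics of the three quantities above had not been determined, even in smooth domains.

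In Section 2, we express the three quantities through quadratic forms and separate the time variable. In Section 3, we estimate the resulting stationary problems and prove a sharp trace inequality that needs no boundary condition. In Section 4, we find the limit of their counting functions. In Section 5, we obtain the asymptotics of $D_\alpha(\theta)$ and, for $C^1$ domains, the sharp constant in the cost ratio (Theorem \ref{gain}). In Section 6, we prove the Weyl law for $N_\alpha$ (Theorem \ref{weyl}) and deduce that $n=2$ is the critical dimension. In the Dirichlet case these results involve a subset $\Gamma_2^*$ of $\Gamma_2$, which equals $\Gamma_2$ whenever $\Gamma_2$ is relatively open. All the asymptotic formulas are of leading order.

\section{Problems $P_\alpha$ and $P_\alpha^0$ and their Corresponding Quadratic Forms}

This section reduces the question to the count of negative directions of stationary quadratic forms. From now on, $K$ and $K_1$ denote positive constants that depend only on $\Omega$ and $T$; any further dependence is shown by a subscript.

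Let $A_\alpha$ be the self-adjoint operator in $H$ associated with $a_\alpha$ on $V_\alpha$, with eigenvalues $\lambda_k\geq0$ and orthonormal eigenfunctions $e_k$. Since $H^1_0(\Omega)\subset V_\alpha\subset V$, we have $A_\alpha v=-\Delta v$, and $\lambda_k$ lies between the $k$-th Neumann and Dirichlet eigenvalues of $\Omega$.

We give $\cU=\cH\times\cQ$ the Hilbert norm $\|(g,q)\|_{\cU}^2=M_1\|g\|_{\cH}^2+M_2\|q\|_{\cQ}^2$, and we define $C_\alpha:\cU\to\cH$ by $C_\alpha(g,q)=u_{\alpha gq}-u_{\alpha00}$. Let
\[
X_\alpha=\{p\in H^1(0,T;H)\cap L^2(0,T;D(A_\alpha)):\ p(T)=0\}.
\]
The \emph{index} of a quadratic form is the largest dimension of a subspace on which it is negative definite. For $s\in\R$ and $m>0$, let $I_\alpha(s,m)$ be the index of
\begin{equation}\label{form}
\|-\dot p+A_\alpha p\|_{\cH}^2+s\|p\|_{\cH}^2-\frac1m\|p\|_{\cQ}^2,\qquad p\in X_\alpha ,
\end{equation}
and put
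\begin{equation}\label{kappa}
\kappa_\alpha(M_1)=M_1^{-3/4}\sup_{0\neq p\in X_\alpha}\frac{\|p\|^2_{\cQ}}{\|-\dot p+A_\alpha p\|_{\cH}^2+M_1^{-1}\|p\|_{\cH}^2}.
\end{equation}

\begin{lemma}\label{dual}
\quad
\begin{enumerate}
\item[i)] The map $p\mapsto f=-\dot p+A_\alpha p$ is an isomorphism from $X_\alpha$ onto $\cH$, and
\begin{equation}\label{maxreg}
\|f\|_{\cH}^2=\|\dot p\|_{\cH}^2+\|A_\alpha p\|_{\cH}^2+a_\alpha(p(0),p(0)).
\end{equation}
\item[ii)] $C_\alpha$ is compact, $C_\alpha^*f=(p/M_1,-p|_{\Gamma_2}/M_2)$, and the linear part of $W_\alpha$ is $-C_\alpha^*C_\alpha$.
\item[iii)] $\displaystyle\max_{z\neq0}\,j^0_\alpha(z)/j_\alpha(z)=1+\kappa_\alpha(M_1)M_1^{3/4}/M_2$.
\item[iv)] $D_\alpha(\theta)=I_\alpha(1/M_1,\theta M_2)$ and $N_\alpha(M_1,M_2)=I_\alpha(-1/M_1,M_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expand in the basis $(e_k)$. The solution of $-\dot p_k+\lambda_kp_k=f_k$, $p_k(T)=0$, satisfies $\int_0^Tf_k^2=\int_0^T(\dot p_k^2+\lambda_k^2p_k^2)+\lambda_kp_k(0)^2$. Now sum over $k$.

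(ii) Testing the equation of $C_\alpha(g,q)$ with $p$ gives, as in \cite[Lemma 2.2]{TBG},
\[
(C_\alpha(g,q),f)_{\cH}=(g,p)_{\cH}-(q,p)_{\cQ}.
\]
This is the formula for $C^*_\alpha$. Compactness follows because $X_\alpha$ embeds compactly in $L^2(0,T;V)$, by the Aubin--Lions lemma. The adjoint state is the function $p$ that corresponds to $f=u_{\alpha gq}-z_d$. Hence $W_\alpha(g,q)=-C_\alpha^*(C_\alpha(g,q)-z)$.

(iii) Let $G=I+C_\alpha C_\alpha^*$. The optimal control of $P_\alpha$ is $C_\alpha^*G^{-1}z$, and $2j_\alpha(z)=(G^{-1}z,z)_{\cH}$. In the same way $2j^0_\alpha(z)=(G_0^{-1}z,z)_{\cH}$, where
\[
(G_0f,f)_{\cH}=\|f\|_{\cH}^2+\frac1{M_1}\|p\|_{\cH}^2,\qquad ((G-G_0)f,f)_{\cH}=\frac1{M_2}\|p\|_{\cQ}^2 .
\]
The operator $\mathcal K=G_0^{-1/2}(G-G_0)G_0^{-1/2}$ is compact and nonnegative, with norm $\kappa_\alpha(M_1)M_1^{3/4}/M_2$. With $y=G_0^{-1/2}z$ we have
\[
2j_\alpha^0(z)=\|y\|_{\cH}^2,\qquad 2j_\alpha(z)=((I+\mathcal K)^{-1}y,y)_{\cH},
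\]
which gives (iii).

(iv) By the last formulas, $D_\alpha(\theta)$ is the number of eigenvalues of $\mathcal K$ greater than $\theta$. This is the index of the form of $G_0-\theta^{-1}(G-G_0)$. Likewise, $N_\alpha$ is the index of $\|f\|_{\cH}^2-\|C_\alpha^*f\|_{\cU}^2$. Both forms are of the type (\ref{form}).
\end{proof}

Let $\iota_\alpha(s,m)$ be the index of the stationary form
\begin{equation}\label{stat}
\|A_\alpha v\|_H^2+s\|v\|_H^2-\frac1m\|v\|_Q^2,\qquad v\in D(A_\alpha).
\end{equation}
This form is a compact perturbation of the squared graph norm. So its index is finite, and it is nonnegative on a subspace of codimension $\iota_\alpha(s,m)$. For $j\geq1$ we put $\omega_j^+=j\pi/T$ and $\omega_j^-=(j-\frac12)\pi/T$.

\begin{lemma}\label{bracket}
For all $s\in\R$ and $m>0$,
\[
\sum_{j\geq1}\iota_\alpha\big(s+(\omega_j^+)^2,m\big)\leq I_\alpha(s,m)\leq\sum_{j\geq1}\iota_\alpha\big(s+(\omega_j^-)^2,m\big).
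\]
\end{lemma}

\begin{proof}
For a finite sum $p=\sqrt{2/T}\sum_j\sin(\omega_j^+t)v_j$ with $v_j\in D(A_\alpha)$, we have $p(0)=p(T)=0$. By (\ref{maxreg}), the form (\ref{form}) at $p$ is the sum of the forms (\ref{stat}) at $v_j$, with $s+(\omega_j^+)^2$ in place of $s$. This gives the lower bound.

Any $p\in X_\alpha$ can be written as $p=\sqrt{2/T}\sum_j\cos(\omega_j^-t)v_j$. Since $p(T)=0$, the coefficients of $\dot p$ in the orthonormal basis $\sqrt{2/T}\sin(\omega_j^-t)$ are $-\omega_j^-v_j$. Dropping the last term of (\ref{maxreg}), we see that (\ref{form}) is at least the sum of the forms (\ref{stat}) at $v_j$, with $s+(\omega_j^-)^2$ in place of $s$. Thus (\ref{form}) is nonnegative on a subspace whose codimension is at most the right-hand sum.
\end{proof}

For $\tau>0$, define the compact operator $R:H\to Q$ by $Rf=((A_\alpha^2+\tau^2)^{-1/2}f)|_{\Gamma_2}$, and set $B_\alpha(\tau)=RR^*$. Let $\nu_\alpha(\tau,m)$ be the number of eigenvalues of $B_\alpha(\tau)$ greater than $m$. As $RR^*$ and $R^*R$ have the same nonzero eigenvalues,
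\begin{equation}\label{nu}
\nu_\alpha(\tau,m)=\iota_\alpha(\tau^2,m),\qquad
\|B_\alpha(\tau)\|=\sup_{0\neq v\in D(A_\alpha)}\frac{\|v\|_Q^2}{\|A_\alpha v\|_H^2+\tau^2\|v\|_H^2}.
\end{equation}
Both quantities are nonincreasing in $\tau$.

When $\alpha=\infty$, a flux on part of $\Gamma_2$ may have no effect. To identify the part that acts, take a dense sequence $(v_k)$ in $V_0$ and define
\begin{equation}\label{w}
w=\sum_{k\geq1}2^{-k}\frac{\min(|v_k|,1)}{1+\|v_k\|_V}\in V_0,\qquad \Gamma_2^*=\{x\in\Gamma_2:\ w(x)>0\}.
\end{equation}
Up to null sets, $\Gamma_2^*$ is the smallest subset of $\Gamma$ outside which all functions of $V_0$ have zero trace. In particular, $|\Gamma_2^*|=|\Gamma_2|$ if $\Gamma_2$ is relatively open up to a null set.

\medskip
\noindent\textbf{Convention.} In the rest of the paper, the range $\cA$ of $\alpha$ and the set $E\subset\Gamma_2$ are given by any one of the following:
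\begin{enumerate}
\item[(A1)] $\cA=(0,\alpha_0]$ with $\alpha_0<\infty$, and $E=\Gamma_2$;
\item[(A2)] $\cA=\{\infty\}$ and $E=\Gamma_2^*$;
\item[(A3)] $\cA=(0,\infty]$ and $E=\Gamma_2^*$, provided that $|\Gamma_2^*|=|\Gamma_2|$.
\end{enumerate}
In each case $B_\alpha(\tau)$ vanishes on $L^2(\Gamma_2\setminus E)$, and we regard it as an operator in $L^2(E)$.

\section{Estimations for the Stationary Problems}

Here we bound the norm and the counting function of $B_\alpha(\tau)$, uniformly in $\alpha$ and in the partition of $\Gamma$. We assume $\tau\geq\pi/(2T)$, and we write
\[
h=\tau^{-1/2},\qquad \|v\|_h^2=\|\nabla v\|_H^2+h^{-2}\|v\|_H^2 .
\]
For real $q\in L^2(E)$, let $u\in V_\alpha+iV_\alpha$ be the solution of
\begin{equation}\label{res}
a_\alpha(u,v)-i\tau\int_\Omega uv\,dx=\int_Eqv\,d\gamma,\quad\forall v\in V_\alpha .
\end{equation}
Then $u=\sum_k(\lambda_k-i\tau)^{-1}(q,e_k)_Q\,e_k$, with convergence in $V$. Consequently
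\begin{equation}\label{Bu}
B_\alpha(\tau)q=\tau^{-1}\im u|_E,\qquad (B_\alpha(\tau)q,q)_Q=\|u\|_H^2 .
\end{equation}

We split $\Gamma$ into finitely many disjoint Borel sets $F_l$, each compactly contained in a coordinate cylinder where $\Omega=\{x_n>\varphi_l(x')\}$ with $\varphi_l$ Lipschitz. A \emph{cell of size $\rho$} is a set of positive measure of the form $E\cap F_l\cap\{x'\in c\}$, where $c$ is a cube of the grid $\rho\mathbb Z^{n-1}$. Let $\Pi_\rho$ be the orthogonal projection of $L^2(E)$ onto the functions that are constant on each cell. Apply the trace and Poincar\'e inequalities in the boxes $\{x'\in c,\ 0<x_n-\varphi_l(x')<\rho\}$. For $\rho\leq\rho_0(\Omega)$, this gives
\begin{equation}\label{Pi}
\operatorname{rank}\Pi_\rho\leq K\rho^{1-n},\qquad \|(I-\Pi_\rho)v\|_{L^2(E)}\leq K\rho^{1/2}\|\nabla v\|_H,\quad\forall v\in V.
\end{equation}

\begin{lemma}\label{energy}
The solution of (\ref{res}) has the following properties.
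\begin{enumerate}
\item[i)] $\|u\|_h\leq Kh^{1/2}\|q\|_Q$. Hence $\|B_\alpha(\tau)\|\leq K_1\tau^{-3/2}$.
\item[ii)] If $\rho\leq\rho_0$ and $\Pi_\rho q=0$, then $\|u\|_h\leq K\rho^{1/2}\|q\|_Q$.
\item[iii)] $\|\delta^2u\|_H\leq4h^2\|u\|_H$, where $\delta(x)=\operatorname{dist}(x,\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Test (\ref{res}) with $\overline u$ and take real and imaginary parts. We obtain
\[
\|u\|_h^2\leq\sqrt2\,\Big|\int_Eq\overline u\,d\gamma\Big|.
\]
Then (i) follows from the trace inequality $\|u\|_{L^2(\Gamma)}\leq Kh^{1/2}\|u\|_h$ and (\ref{Bu}). For (ii), replace $\overline u$ by $(I-\Pi_\rho)\overline u$ in the integral and use (\ref{Pi}).

(iii) Test with $\eta^2\overline u$, where $\eta$ is Lipschitz and vanishes on $\Gamma$. This gives
\[
\|\eta\nabla u\|_H^2+\tau\|\eta u\|_H^2\leq2\sqrt2\,\|\eta\nabla u\|_H\|u\nabla\eta\|_H\leq\|\eta\nabla u\|_H^2+2\|u\nabla\eta\|_H^2 .
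\]
Thus $\|\eta u\|_H\leq\sqrt2\,h\|u\nabla\eta\|_H$. Apply this with $\eta=\delta^2$ and then with $\eta=\delta$.
\end{proof}

\begin{proposition}\label{count}
For $\tau\geq\pi/(2T)$ and $m>0$,
\begin{equation}\label{cb}
\nu_\alpha(\tau,m)\leq K\tau^{-3/4}m^{-(2n+1)/6},
\end{equation}
and $\nu_\alpha(\tau,m)=0$ if $m\geq K_1\tau^{-3/2}$.
\end{proposition}

\begin{proof}
The last assertion is Lemma \ref{energy} (i). Let $\rho\leq\min(h,\rho_0)$ and $\ell=h^{3/2}\rho^{-1/2}$, so that $\ell\geq\rho$. The collar $\{x\in\Omega:\delta(x)\leq\ell\}$ is covered by at most $K\ell\rho^{-n}$ cubes of the grid $\rho\mathbb Z^n$. Fix a bounded extension operator from $V$ to $H^1(\R^n)$. We require of $q$ that $\Pi_\rho q=0$ and that the extension of $u$ have mean zero on each of these cubes. These are at most $K\ell\rho^{-n}=Kh^{3/2}\rho^{-n-1/2}$ real linear conditions.

Under these conditions, Poincar\'e's inequality gives $\|u\|_{L^2(\{\delta\leq\ell\})}\leq K\rho\|u\|_h$. By Lemma \ref{energy} (iii),
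\[
\|u\|_{L^2(\{\delta>\ell\})}\leq4h^3\ell^{-2}\|u\|_h=4\rho\|u\|_h .
\]
With Lemma \ref{energy} (ii) and (\ref{Bu}), we get $(B_\alpha(\tau)q,q)_Q\leq K\rho^3\|q\|_Q^2$. The min-max principle now yields $\nu_\alpha(\tau,K\rho^3)\leq Kh^{3/2}\rho^{-n-1/2}$. If $m<K_1h^3$, we may take for $\rho$ a small fixed multiple of $m^{1/3}$, and (\ref{cb}) follows.
\end{proof}

The sharp constant in the norm bound comes from the next inequality. It requires no boundary condition, so it applies equally near $\Gamma_1$, near $\Gamma_2$, and where they meet. Norms without a subscript are those of $L^2(\R^n_+)$, and $\|\cdot\|_\partial$ is the norm of $L^2(\partial\R^n_+)$.

\begin{lemma}\label{half}
Let $\tau>0$, and let $p\in H^1(\R^n_+)$ satisfy $\Delta p+\tau p=f+\dv\Phi$ in $\R^n_+$, with $f,\Phi\in L^2$. Then
\[
2^{1/4}\tau^{3/4}\|p\|_\partial\leq\big(\|f\|^2+2\tau\|\nabla p\|^2\big)^{1/2}+2\tau^{1/2}\|\Phi\| .
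\]
\end{lemma}

\begin{proof}
By scaling we may assume $\tau=1$. Suppose first that $\Phi=0$. Take the Fourier transform in the tangential variables, put $k=|\xi|^2$, and separate real and imaginary parts. It suffices to show, for real $v\in H^2(0,\infty)$, that
\[
\mathcal E:=\int_0^\infty\big[(v''+(1-k)v)^2+2v'^2+2kv^2\big]\geq\sqrt2\,v(0)^2 .
\]
Let $\varrho=\sqrt{1+k^2}$, $\zeta=\varrho+k\geq1$ and $c=\sqrt{2\zeta}$. Integrating by parts and using $c^2-2\varrho=2k$, we find
\begin{align*}
\mathcal E&=\int_0^\infty\big[v''^2+2kv'^2+\varrho^2v^2\big]-2(1-k)v(0)v'(0)\\
&=\int_0^\infty(v''+cv'+\varrho v)^2+c\,v'(0)^2+2(\zeta-1)v(0)v'(0)+c\varrho\,v(0)^2 .
\end{align*}
We drop the integral and minimize over $v'(0)$. Since $c^2\varrho=\zeta^2+1$,
\[
\mathcal E\geq\frac{c^2\varrho-(\zeta-1)^2}{c}\,v(0)^2=c\,v(0)^2\geq\sqrt2\,v(0)^2 .
\]

For general $\Phi$, let $p_1\in H^1_0(\R^n_+)$ solve $\Delta p_1-p_1=\dv\Phi$, so that $\|\nabla p_1\|^2+\|p_1\|^2\leq\|\Phi\|^2$. The function $p-p_1$ has the same trace as $p$ and satisfies $(\Delta+1)(p-p_1)=f-2p_1$. Apply the first case to it and use the triangle inequality.
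\end{proof}

\begin{proposition}\label{sharp}
If $\Omega$ is of class $C^1$, then
\[
\limsup_{\tau\to\infty}\ \sup_{0<\alpha\leq\infty}\tau^{3/2}\|B_\alpha(\tau)\|\leq\frac1{\sqrt2}.
\]
\end{proposition}

\begin{proof}
Let $\tau\geq1$, and let $v\in D(A_\alpha)$ satisfy $\|A_\alpha v\|_H^2+\tau^2\|v\|_H^2=1$. Then
\begin{equation}\label{square}
1=\|A_\alpha v-\tau v\|_H^2+2\tau a_\alpha(v,v)\geq\|\Delta v+\tau v\|_H^2+2\tau\|\nabla v\|_H^2 .
\end{equation}
In particular $\|v\|_H\leq\tau^{-1}$ and $\|\nabla v\|_H\leq\tau^{-1/2}$.

Given $\varepsilon\in(0,1)$, choose finitely many smooth functions $\chi_l$ with $\sum\chi_l^2\leq1$ everywhere and $\sum\chi_l^2=1$ on $\Gamma$. We may take each of them supported in a cylinder where $\Omega=\{x_n>\varphi(x')\}$ and $|\nabla\varphi|\leq\varepsilon$. The change of variables $y=(x',x_n-\varphi(x'))$ preserves volume and turns $\Delta$ into $\dv(\mathbf M\nabla)$, with $|\mathbf M-I|\leq K\varepsilon$. Let $p$ be $\chi_lv$ written in these variables. Lemma \ref{half} with $\Phi=(I-\mathbf M)\nabla p$ gives
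\[
\sqrt2\,\tau^{3/2}\|\chi_lv\|^2_{L^2(\Gamma)}\leq(1+K\varepsilon)\big(\|(\Delta+\tau)(\chi_lv)\|_H^2+2\tau\|\nabla(\chi_lv)\|_H^2\big).
\]
The terms $2\nabla\chi_l\cdot\nabla v+v\Delta\chi_l$ and $\tau^{1/2}v\nabla\chi_l$ have norm at most $K_\varepsilon\tau^{-1/2}$. Summing over $l$ and using (\ref{square}), we obtain
\[
\sqrt2\,\tau^{3/2}\|v\|_{L^2(\Gamma)}^2\leq(1+K\varepsilon)(1+K_\varepsilon\tau^{-1/2})^2 .
\]
By (\ref{nu}), the result follows on letting $\tau\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Convergence of the Counting Functions}

In this section we find the asymptotics of $\nu_\alpha$, first for one frequency and then summed over all frequencies.

In a half-space with a Neumann condition on the whole boundary, the solution of (\ref{res}) has tangential Fourier transform $\widehat q(\xi)\,\varkappa^{-1}e^{-\varkappa y_n}$, where $\varkappa=(|\xi|^2-i\tau)^{1/2}$ has positive real part. The operator (\ref{Bu}) is then the Fourier multiplier
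\begin{equation}\label{beta}
\beta(\xi,\tau)=\frac1\tau\im\frac1\varkappa=\big[2\varrho^2(\varrho+|\xi|^2)\big]^{-1/2},\qquad\varrho=(|\xi|^4+\tau^2)^{1/2},\quad\xi\in\R^{n-1}.
\end{equation}
It is strictly decreasing in $|\xi|$ and in $\tau$. Moreover $\beta(t\xi,t^2\tau)=t^{-3}\beta(\xi,\tau)$ and $\beta(0,\tau)=2^{-1/2}\tau^{-3/2}$. For $\sigma>0$ and $t\geq0$ we define
\begin{equation}\label{Lambda}
\phi(\sigma)=\frac{|\{\xi\in\R^{n-1}:\beta(\xi,\sigma)>1\}|}{(2\pi)^{n-1}},\qquad
\Lambda(t)=\frac1\pi\int_0^\infty\phi\big(\sqrt{\sigma^2+t}\big)\,d\sigma .
\end{equation}
The function $\phi$ is bounded, continuous for $\sigma\neq2^{-1/3}$, and positive exactly for $\sigma<2^{-1/3}$. Hence $\Lambda$ is continuous, and it is positive exactly for $t<2^{-2/3}$.

\begin{proposition}\label{semi}
For every $\sigma>0$ with $\sigma\neq2^{-1/3}$,
\[
\lim_{r\to0}r^{n-1}\nu_\alpha(\sigma r^{-2},r^3)=|E|\,\phi(\sigma),\quad\text{uniformly in }\alpha\in\cA .
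\]
\end{proposition}

\begin{proof}
Take an arbitrary sequence $h\to0$ and arbitrary $\alpha=\alpha(h)\in\cA$. Put $B_h=h^{-3}B_\alpha(h^{-2})$, so that $0\leq B_h\leq K_1$. We claim that, for every continuous $F\geq0$ with compact support in $(0,\infty)$,
\begin{equation}\label{trace}
h^{n-1}\Tr F(B_h)\to|E|\,I_F,\qquad I_F=(2\pi)^{1-n}\int_{\R^{n-1}}F(\beta(\xi,1))\,d\xi .
\end{equation}
The claim implies the proposition. Indeed, for $h=r\sigma^{-1/2}$, the number $\nu_\alpha(\sigma r^{-2},r^3)$ counts the eigenvalues of $B_h$ greater than $\sigma^{3/2}$. The set $\{\beta(\cdot,1)=\sigma^{3/2}\}$ is null, so we may approximate the indicator function of $(\sigma^{3/2},K_1+1]$ from above and below by functions $F$. The homogeneity of $\beta$ then gives the stated limit. We prove (\ref{trace}) in three steps.

\textbf{Step 1.} \emph{Reduction to cells.} Fix $\varepsilon\in(0,1)$ and let $\Pi=\Pi_{\varepsilon h}$. By (\ref{cb}), $F(B_h)$ has rank at most $K_Fh^{1-n}$. Also $0\leq F(B_h)\leq K_FB_h$, and Lemma \ref{energy} (ii) gives $\|(I-\Pi)B_h(I-\Pi)\|\leq K\varepsilon$. So the nonnegative operator $(I-\Pi)F(B_h)(I-\Pi)$ has trace at most $K_F\varepsilon h^{1-n}$. That is,
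\begin{equation}\label{cells}
0\leq\Tr F(B_h)-\sum_S\frac{(F(B_h)1_S,1_S)_Q}{|S|}\leq K_F\,\varepsilon h^{1-n},
\end{equation}
where $S$ runs over the cells of size $\varepsilon h$.

Fix $l$, write $\varphi=\varphi_l$, and let $E'\subset\R^{n-1}$ be the projection of $E\cap F_l$. For $x\in\R^{n-1}$, let $S_h(x)$ be the cell of $F_l$ above the grid cube that contains $x$. Let $t_h(x)$ be the corresponding term of the sum in (\ref{cells}), with $t_h(x)=0$ if there is no such cell. Then $0\leq t_h\leq\max F$, and the supports of the $t_h$ shrink to the closure of $E'$. The cells of $F_l$ contribute to the sum the amount
\begin{equation}\label{contr}
(\varepsilon h)^{1-n}\int_{\R^{n-1}}t_h(x)\,dx .
\end{equation}

\textbf{Step 2.} \emph{Passage to the tangent half-space.} For $x$ in the closure of $E'$, put
\[
\Psi_h(y)=(x+hy',\ \varphi(x+hy')+hy_n),\qquad y_n\geq0 .
\]
On any fixed half-ball, this map takes values in the coordinate cylinder when $h$ is small. Functions on $E$ are extended by zero to $\Gamma$.

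Let $q_h\in L^2(E)$ satisfy $\|q_h\|_Q^2=O(h^{n-1})$. Let $u_h$ solve (\ref{res}) with $q=q_h$ and $\tau=h^{-2}$, and set $U_h=h^{-1}u_h\circ\Psi_h$. By Lemma \ref{energy} (i), $\|u_h\|_h^2=O(h^n)$. Hence, on every half-ball, the $H^1$ norm of $U_h$ is eventually bounded by a constant independent of the radius. A subsequence therefore converges to some $U\in H^1(\R^n_+)$, weakly in $H^1$ of each half-ball, and the traces converge strongly in $L^2_{\rm loc}(\R^{n-1})$. By (\ref{Bu}),
\begin{equation}\label{BU}
(B_hq_h)\circ\Psi_h=(1_E\circ\Psi_h)\im U_h\quad\text{on }\{y_n=0\}.
\end{equation}
For $\psi=v\circ\Psi_h$, with $v\in V_\alpha$ supported in the cylinder, equation (\ref{res}) becomes
\begin{equation}\label{blow}
\begin{split}
\int_{\R^n_+}(\mathbf M_h\nabla U_h\cdot\nabla\psi-iU_h\psi)\,dy
&+\alpha h\int_{\R^{n-1}}(1_{\Gamma_1}\circ\Psi_h)U_h\psi\,\mathsf J_h\,dy'\\
&=\int_{\R^{n-1}}(q_h\circ\Psi_h)\psi\,\mathsf J_h\,dy'.
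\end{split}
\end{equation}
Here the matrix $\mathbf M_h$ and the density $\mathsf J_h=(1+|\nabla\varphi(x+hy')|^2)^{1/2}$ are continuous functions of $\nabla\varphi(x+hy')$.

Almost every $x\in E'$ is a density point of $E'$ and a Lebesgue point of $\nabla\varphi$. At such a point $1_E\circ\Psi_h\to1$, while $\mathbf M_h$ and $\mathsf J_h$ tend to their values $\mathbf M(x)$ and $\mathsf J(x)$ at $\nabla\varphi(x)$. These convergences hold boundedly and locally in measure.

In cases (A2) and (A3) we also use the function $w$ of (\ref{w}). Write $\widetilde w(x',s)=w(x',\varphi(x')+s)$. Almost every $x\in E'$ satisfies $\widetilde w(x,0)>0$ and is a Lebesgue point of $\widetilde w(\cdot,0)$ and of the integrable function $\Theta(x')=\int_0^{\rho_0}|\nabla\widetilde w(x',s)|^2ds$. For such $x$ and each $R>0$,
\[
\int_{\{|y|<R,\ y_n>0\}}|\nabla(w\circ\Psi_h)|^2dy\leq h^{2-n}\int_{|x'-x|<Rh}\Theta\,dx'=O(h).
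\]
The trace of $w\circ\Psi_h$ tends to $\widetilde w(x,0)$ in $L^1_{\rm loc}$. By Poincar\'e's inequality, $w\circ\Psi_h\to\widetilde w(x,0)$ in $H^1$ of each half-ball.

Fix $x\in E'$ with all these properties, and suppose that $q_h\circ\Psi_h\rightharpoonup q$ in $L^2$ of each ball. Let $\psi_0\in C_c^\infty(\R^n)$. In case (A1), take $\psi=\psi_0$ in (\ref{blow}); the term containing $\alpha h$ tends to zero. In cases (A2) and (A3), take $\psi=\psi_0\,(w\circ\Psi_h)/\widetilde w(x,0)$. This function comes from an element of $V_0$, so that term is absent, and $\psi\to\psi_0$ in $H^1$. In all cases we obtain
\[
\int_{\R^n_+}(\mathbf M(x)\nabla U\cdot\nabla\psi_0-iU\psi_0)\,dy=\int_{\R^{n-1}}q\psi_0\,\mathsf J(x)\,dy'.
\]
Under the linear map $y\mapsto(y',\nabla\varphi(x)\cdot y'+y_n)$, this is the Neumann problem for $-\Delta-i$ in the tangent half-space, which has a unique solution in $H^1$. We use this map to identify $\R^{n-1}$ with the tangent hyperplane, and we denote by $\cB$ the multiplier $\beta(\xi,1)$ on that hyperplane. Then (\ref{BU}) shows that, in $L^2$ of each ball,
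\begin{equation}\label{iter}
q_h\circ\Psi_h\rightharpoonup q\quad\Longrightarrow\quad(B_hq_h)\circ\Psi_h\to\cB q .
\end{equation}

\textbf{Step 3.} \emph{The limit of $t_h$.} Let $x\in E'$ be as above and $S=S_h(x)$. Every subsequence has a further subsequence along which $1_S\circ\Psi_h\to1_P$ in $L^2$. Here $P$ is the part of the tangent hyperplane above a cube of side $\varepsilon$, so $|P|=\varepsilon^{n-1}\mathsf J(x)$. Since $B_h$ is bounded, (\ref{iter}) can be iterated. For each $k\geq0$ we get
\[
\frac{(B_h^k1_S,1_S)_Q}{|S|}\to\frac{(\cB^k1_P,1_P)}{|P|}.
\]
By uniform polynomial approximation of $F$ on $[0,K_1+1]$,
\[
t_h(x)\to\frac{(2\pi)^{1-n}}{|P|}\int F(\beta(\xi,1))\,|\widehat{1_P}(\xi)|^2d\xi=\varepsilon^{n-1}\mathsf J(x)\big(I_F+O(\varepsilon)\big).
\]
For the last equality, note that $|\widehat{1_P}(\xi)|=|P|(1+O(\varepsilon))$ on the bounded support of $F(\beta(\cdot,1))$, uniformly in $x$. The limit is invariant under translations of $P$, so it holds along the whole sequence.

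Now let $x$ be a point of the closure of $E'$ at which $E'$ has density zero. Whenever the cell $S=S_h(x)$ exists, take $q_h=h^{(n-1)/2}|S|^{-1/2}1_S$. The functions $q_h\circ\Psi_h$ are bounded in $L^2$, and they vanish outside subsets of a fixed ball whose measure tends to zero. Hence they converge weakly to zero. The traces of $U_h$ are precompact in $L^2$ of that ball, so
\[
t_h(x)\leq K_F\frac{(B_h1_S,1_S)_Q}{|S|}=K_F\int(q_h\circ\Psi_h)\im U_h\,\mathsf J_h\,dy'\to0 .
\]
Thus $t_h\to0$ almost everywhere outside $E'$.

By dominated convergence, $h^{n-1}$ times (\ref{contr}) tends to $|E\cap F_l|(I_F+O(\varepsilon))$. We sum over $l$, use (\ref{cells}), and let $\varepsilon\to0$. This proves (\ref{trace}).
\end{proof}

\begin{proposition}\label{sum}
For either sign, let $Z_\alpha^\pm(s,m)=\sum_{j\geq1}\nu_\alpha\big(((\omega_j^\pm)^2+s)^{1/2},m\big)$. Then
\[
\lim_{m\to0}\ \sup_{s\geq0,\ \alpha\in\cA}\Big|m^{(n+1)/3}Z_\alpha^\pm(s,m)-T|E|\,\Lambda(sm^{4/3})\Big|=0 .
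\]
\end{proposition}

\begin{proof}
Put $m=r^3$. It suffices to consider sequences with $r\to0$, $\alpha\in\cA$ and $sr^4\to t\in[0,\infty]$. If $t=\infty$, both terms eventually vanish, by Proposition \ref{count}. So let $t<\infty$.

For $(j-1)\pi r^2/T<\sigma\leq j\pi r^2/T$, set $\sigma_r=r^2\omega_j^\pm$. Then $\sigma_r\geq\sigma/2$, $\sigma_r\to\sigma$, and
\[
r^{n+1}Z_\alpha^\pm(s,r^3)=\frac T\pi\int_0^\infty r^{n-1}\nu_\alpha\big(r^{-2}(\sigma_r^2+sr^4)^{1/2},r^3\big)\,d\sigma .
\]
By Proposition \ref{semi} and the monotonicity of $\nu_\alpha$ in $\tau$, the integrand tends to $|E|\phi(\sqrt{\sigma^2+t})$ for all $\sigma$ but at most one. By Proposition \ref{count}, it is bounded by $K\sigma^{-3/4}$ and vanishes for $\sigma\geq2K_1^{2/3}$. Dominated convergence and the continuity of $\Lambda$ finish the proof.
\end{proof}

\section{Estimations between the Simultaneous and the Distributed Problems}

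We can now say by how much, and for how many targets, the boundary control lowers the optimal cost.

\begin{theorem}\label{gain}
Let $\Omega$ be a bounded Lipschitz domain, and let $\cA$ and $E$ be as in (A1), (A2) or (A3).

a) For all $M_1,M_2>0$, $\alpha\in(0,\infty]$ and $z\in\cH$,
\begin{equation}\label{rev}
j_\alpha(z)\leq j_\alpha^0(z)\leq\Big(1+\kappa_\alpha(M_1)\frac{M_1^{3/4}}{M_2}\Big)j_\alpha(z),
\end{equation}
\begin{equation}\label{ctrl}
\|u_{\alpha\og\oq}-u_{\alpha\overline g_\alpha0}\|_{\cH}^2+M_1\|\og-\overline g_\alpha\|_{\cH}^2+M_2\|\oq\|_{\cQ}^2\leq2\kappa_\alpha(M_1)\frac{M_1^{3/4}}{M_2}\,j_\alpha(z).
\end{equation}
Both upper bounds are attained for some $z\neq0$, and $\kappa_\alpha(M_1)\leq K_1$.

b) As $\theta M_2\to0$, uniformly in $M_1>0$ and $\alpha\in\cA$,
\begin{equation}\label{D}
D_\alpha(\theta)=(\theta M_2)^{-(n+1)/3}\Big[T|E|\,\Lambda\Big(\frac{(\theta M_2)^{4/3}}{M_1}\Big)+o(1)\Big].
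\end{equation}
The value of $\Lambda$ in (\ref{D}) is positive if and only if $\theta M_2<M_1^{3/4}/\sqrt2$.

c) If $\Omega$ is of class $C^1$ and $|E|>0$, then
\[
\lim_{M_1\to0}\kappa_\alpha(M_1)=\frac1{\sqrt2},\quad\text{uniformly in }\alpha\in\cA .
\]
\end{theorem}

\begin{proof}
a) Inequality (\ref{rev}) and its sharpness follow from Lemma \ref{dual} (iii). Since $J_\alpha$ is quadratic and minimal at $(\og,\oq)$, the left side of (\ref{ctrl}) equals $2(j^0_\alpha(z)-j_\alpha(z))$. So (\ref{ctrl}) is equivalent to the upper bound in (\ref{rev}).

By (\ref{kappa}), $I_\alpha(1/M_1,m)>0$ if and only if $m<\kappa_\alpha(M_1)M_1^{3/4}$. Put $\tau_\pm=(M_1^{-1}+(\omega_1^\pm)^2)^{1/2}$. Then Lemma \ref{bracket} and (\ref{nu}) give
\begin{equation}\label{two}
\|B_\alpha(\tau_+)\|\leq\kappa_\alpha(M_1)M_1^{3/4}\leq\|B_\alpha(\tau_-)\| .
\end{equation}
As $\tau_-\geq M_1^{-1/2}$, Lemma \ref{energy} (i) yields $\kappa_\alpha(M_1)\leq K_1$.

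b) By Lemmas \ref{dual} and \ref{bracket},
\[
Z_\alpha^+(1/M_1,\theta M_2)\leq D_\alpha(\theta)\leq Z^-_\alpha(1/M_1,\theta M_2).
\]
Now apply Proposition \ref{sum}.

c) The upper limit is at most $1/\sqrt2$, by (\ref{two}) and Proposition \ref{sharp}. For the lower limit, let $0<c<1/\sqrt2$. Part b) with $\theta M_2=cM_1^{3/4}$ shows that $I_\alpha(1/M_1,cM_1^{3/4})>0$ for all small $M_1$ and all $\alpha\in\cA$. This means that $\kappa_\alpha(M_1)>c$.
\end{proof}

\begin{remark}
Under the hypotheses of c), fix $c>0$ and let $M_1\to0$ with $\theta M_2=cM_1^{3/4}$. If $c>1/\sqrt2$, eventually no target gains the factor $1+\theta$. If $c<1/\sqrt2$, the number of independent targets that do is of order $M_1^{-(n+1)/4}$.
\end{remark}

\begin{remark}
Part c) fails for some Lipschitz domains. Suppose that $\Omega\subset\R^2$ coincides near the origin with a sector of opening $\vartheta$ whose sides lie in $\Gamma_2$. Fix a smooth cutoff function $\psi$ equal to $1$ near $0$. For large $\tau$, the function $v=\psi(\sqrt\tau|x|)$ belongs to $D(A_\alpha)$, and (\ref{nu}) gives $\tau^{3/2}\|B_\alpha(\tau)\|\geq c/\vartheta$, with $c>0$ depending only on $\psi$. By (\ref{two}), $\liminf_{M_1\to0}\kappa_\alpha(M_1)\geq c/\vartheta$, which is large for small $\vartheta$.
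\end{remark}

\section{Spectrum of the Fixed Point Operator}

Finally, we count the expanding directions of $W_\alpha$ and determine which control they belong to. We define
\[
c_n=\frac{|\{(\xi,\sigma)\in\R^n\times\R:\ |\xi|^4+\sigma^2<1\}|}{(2\pi)^{n+1}},\qquad c_n'=\Lambda(0).
\]

\begin{theorem}\label{weyl}
Let $\Omega$ be a bounded Lipschitz domain, and let $\cA$ and $E$ be as in (A1), (A2) or (A3). As $\min(M_1,M_2)\to0$, with no relation between the two weights,
\begin{equation}\label{N}
N_\alpha(M_1,M_2)=\frac{c_nT|\Omega|}{M_1^{(n+2)/4}}+\frac{c_n'T|E|}{M_2^{(n+1)/3}}+o\Big(M_1^{-(n+2)/4}+M_2^{-(n+1)/3}\Big),
\end{equation}
uniformly in $\alpha\in\cA$. For $n=2$, the constants are $c_2=1/(16\pi)$ and $c_2'=1/(6\pi)$.
\end{theorem}

\begin{proof}
Write $Y_1=M_1^{-(n+2)/4}$ and $Y_2=M_2^{-(n+1)/3}$. Let $(\omega_j)$ be either of the sequences $(\omega_j^\pm)$. By Lemmas \ref{dual} and \ref{bracket}, it suffices to prove (\ref{N}) for
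\[
\Sigma=\sum_{j\geq1}\iota_j,\qquad\iota_j=\iota_\alpha(\omega_j^2-M_1^{-1},M_2).
\]

\textbf{Step 1.} \emph{Each control alone.} Let
\[
L_j(M)=\#\{k:\lambda_k^2+\omega_j^2<1/M\},\qquad L=\sum_jL_j,\qquad Z(m)=\sum_j\nu_\alpha(\omega_j,m).
\]
In a bounded Lipschitz domain, the Dirichlet and the Neumann Laplacians both have $((2\pi)^{-n}\upsilon_n|\Omega|+o(1))t^{n/2}$ eigenvalues below $t$ as $t\to\infty$, where $\upsilon_n$ is the volume of the unit ball (Weyl's law, see \cite{BS}). The same is therefore true of $A_\alpha$, uniformly in $\alpha$. Summation over $j$ produces a Riemann sum of step $\pi M^{1/2}/T$. Hence, as $M\to0$,
\[
M^{(n+2)/4}L(M)\to\frac T\pi\,\frac{\upsilon_n|\Omega|}{(2\pi)^n}\int_0^1(1-\sigma^2)^{n/4}d\sigma=c_nT|\Omega| .
\]
By Proposition \ref{sum}, $m^{(n+1)/3}Z(m)\to c_n'T|E|$ as $m\to0$. Both limits are uniform in $\alpha\in\cA$. By monotonicity, $L$ and $Z$ stay bounded when their arguments stay away from $0$. So, for each fixed $c>0$,
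\begin{equation}\label{LZ}
\begin{split}
L(cM_1)&=c^{-(n+2)/4}c_nT|\Omega|\,Y_1+o(Y_1+Y_2),\\
Z(cM_2)&=c^{-(n+1)/3}c_n'T|E|\,Y_2+o(Y_1+Y_2).
\end{split}
\end{equation}

\textbf{Step 2.} \emph{The two contributions add.} Fix $\varepsilon\in(0,1)$ and put $\omega_*=(\varepsilon M_1)^{-1/2}$. If $\omega_j>\omega_*$, then $M_1^{-1}<\varepsilon\omega_j^2$, and comparison of the forms gives
\[
\nu_\alpha(\omega_j,M_2)\leq\iota_j\leq\nu_\alpha(\omega_j,(1-\varepsilon)M_2).
\]
If $\omega_j\leq\omega_*$, we put $\mathcal E_j(v)=\|A_\alpha v\|_H^2+\omega_j^2\|v\|_H^2$ and write the form as
\[
\Big[(1-\varepsilon)\mathcal E_j(v)-\frac{\|v\|_H^2}{M_1}\Big]+\Big[\varepsilon\mathcal E_j(v)-\frac{\|v\|_Q^2}{M_2}\Big].
\]
Each bracket is nonnegative on a subspace whose codimension is its index. This gives the upper bound in
\[
L_j(M_1)\leq\iota_j\leq L_j((1-\varepsilon)M_1)+\nu_\alpha(\omega_j,\varepsilon M_2),
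\]
and the lower bound follows by dropping the boundary term. Note that $L_j(M_1)=0$ for $\omega_j>\omega_*$. With $Z_*=\sum_{\omega_j\leq\omega_*}\nu_\alpha(\omega_j,\varepsilon M_2)$, we conclude that
\begin{equation}\label{add}
L(M_1)+Z(M_2)-Z_*\leq\Sigma\leq L((1-\varepsilon)M_1)+Z((1-\varepsilon)M_2)+Z_* .
\end{equation}
By (\ref{cb}),
\[
Z_*\leq K\omega_*^{1/4}(\varepsilon M_2)^{-(2n+1)/6}=K_\varepsilon\,Y_1^{\frac1{2n+4}}\,Y_2^{\frac{2n+1}{2n+2}} .
\]
The two exponents have sum less than $1$, so $Z_*=o(Y_1+Y_2)$. Now (\ref{N}) follows from (\ref{LZ}) and (\ref{add}) on letting $\varepsilon\to0$.

\textbf{Step 3.} \emph{The constants for $n=2$.} The set $\{|\xi|^4+\sigma^2<1\}\subset\R^3$ has volume $\pi\int_{-1}^1\sqrt{1-\sigma^2}\,d\sigma=\pi^2/2$. Hence $c_2=1/(16\pi)$.

Next, $4\pi^2c_2'$ is the area of $\{(\xi,\sigma)\in\R^2:\beta(\xi,|\sigma|)>1\}$. Put $\xi^2=\varrho\cos\vartheta$ and $\sigma=\varrho\sin\vartheta$. By (\ref{beta}), the condition becomes $2\varrho^{3/2}\cos(\vartheta/2)<1$. With $t=\tan(\vartheta/2)$, the area is
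\[
\frac23\int_{-\pi/2}^{\pi/2}\frac{d\vartheta}{2\cos(\vartheta/2)\sqrt{\cos\vartheta}}=\frac23\int_{-1}^1\frac{dt}{\sqrt{1-t^2}}=\frac{2\pi}3 .
\]
Therefore $c_2'=1/(6\pi)$.
\end{proof}

The two exponents in (\ref{N}) coincide only for $n=2$. To state the consequences, fix $M_1$, $M_2$ and $\alpha\in\cA$. Let $\mu_1\geq\mu_2\geq\dots>0$ be the nonzero eigenvalues of $C_\alpha^*C_\alpha$, and let $(g_k,q_k)$ be corresponding eigenvectors, orthonormal in $\cU$. Put $d=\max\{(n+2)/4,(n+1)/3\}$ and
\[
c_g=\begin{cases}c_nT|\Omega|M_1^{-d},&n\leq2,\\0,&n\geq3,\end{cases}\qquad
c_q=\begin{cases}0,&n=1,\\c_n'T|E|M_2^{-d},&n\geq2.\end{cases}
\]

\begin{corollary}
Assume that $|E|>0$. Then, as $k\to\infty$:
\begin{enumerate}
\item[i)] $\mu_k\sim((c_g+c_q)/k)^{1/d}$.
\item[ii)] The Kolmogorov $k$-width in $\cU$ of the set of optimal controls $(\og,\oq)$ with $\|z\|_{\cH}\leq1$ is asymptotic to $((c_g+c_q)/k)^{1/(2d)}$.
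\item[iii)] The mean share of the flux in the first $k$ eigenvectors satisfies
\[
\frac1k\sum_{j=1}^kM_2\|q_j\|_{\cQ}^2\ \longrightarrow\ \frac{c_q}{c_g+c_q}=
\begin{cases}0,&n=1,\\[1mm]\dfrac{8M_1|E|}{3M_2|\Omega|+8M_1|E|},&n=2,\\[3mm]1,&n\geq3.\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We have $\#\{k:\mu_k>\mu\}=N_\alpha(\mu M_1,\mu M_2)$. By (\ref{N}), this is asymptotic to $(c_g+c_q)\mu^{-d}$ as $\mu\to0$.

(ii) The set is the image of the unit ball under $C_\alpha^*(I+C_\alpha C_\alpha^*)^{-1}$, so its $k$-width is the $(k+1)$-th singular value of this operator. The singular values are the numbers $\sqrt{\mu_j}/(1+\mu_j)$. For large $k$, the $(k+1)$-th largest is the one with $j=k+1$.

(iii) Let $\mathcal P$ be the projection of $\cU$ onto its second component. Let $\mathcal P_k$ be the $k\times k$ matrix of its compression to the first $k$ eigenvectors. Then $0\leq\mathcal P_k\leq I$ and $\Tr\mathcal P_k=\sum_{j\leq k}M_2\|q_j\|^2_{\cQ}$.

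For $t>0$, the operator $C_\alpha(I+(t-1)\mathcal P)C_\alpha^*$ is the operator $C_\alpha C_\alpha^*$ for the weights $(M_1,M_2/t)$. Denote its eigenvalues by $\mu_j(t)$, and compress it to the span of the orthonormal vectors $\mu_j^{-1/2}C_\alpha(g_j,q_j)$, $j\leq k$. The min-max principle, and the inequality $1+(t-1)x\geq t^x$ for $x\in[0,1]$, give
\[
\prod_{j\leq k}\mu_j(t)\geq\det(I+(t-1)\mathcal P_k)\prod_{j\leq k}\mu_j\geq t^{\Tr\mathcal P_k}\prod_{j\leq k}\mu_j .
\]
Apply (i) to both pairs of weights. It follows that every limit point $x$ of $k^{-1}\Tr\mathcal P_k$ satisfies
\[
x\log t\leq\frac1d\log\frac{c_g+t^dc_q}{c_g+c_q},\quad\forall t>0 .
\]
Equality holds at $t=1$, so the derivatives of both sides agree there. Hence $x=c_q/(c_g+c_q)$.
\end{proof}

\begin{remark}
The optimal controls converge as $\alpha\to\infty$ by \cite{TBG}. In contrast, the coefficients in (\ref{D}) and (\ref{N}) contain $|\Gamma_2|$ for every finite $\alpha$ and $|\Gamma_2^*|$ for $\alpha=\infty$, and for $n\geq2$ these numbers can differ.

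To see this, take $\vartheta_k>0$ with $\sum\vartheta_k<1/2$. The indicator functions of finer and finer stripes of relative width $\vartheta_k$ converge weakly in $L^2(\Gamma)$ to $\vartheta_k$, and $L^2(\Gamma)$ embeds compactly in $V'$. So there are sets $O_k\subset\Gamma$ with $|O_k|\leq2\vartheta_k|\Gamma|$ and $\|1-\vartheta_k^{-1}1_{O_k}\|_{V'}\leq1/k$. Let $\Gamma_1=\bigcup_kO_k$. Then $|\Gamma_2|>0$, but every $v\in V_0$ satisfies
\[
\int_\Gamma|v|\,d\gamma=\int_\Gamma(1-\vartheta_k^{-1}1_{O_k})|v|\,d\gamma\leq\frac{\|v\|_V}k,\quad\forall k\geq1 .
\]
Thus $|\Gamma_2^*|=0$, and the hypothesis in (A3) cannot be removed.
\end{remark}

\end{document}
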